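# The Number of Nominal Problems Needed to Minimize Entropic Value-at-Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider minimizing the distributionally robust Entropic Value-at-Risk over a subset of $\{0,1\}^n$ that is accessible only through a nominal solver. The costs are independent, with nonnegative worst-case means and finite worst-case exponential moments. For a fixed probability level, large $n$, and $\beta\in(0,1]$ not exponentially small in $n$, we prove that a $(1+\beta)$-approximation takes $\Theta(\log\log n+\min\{1/\beta,\sqrt{n/\beta}\})$ nominal problems in the worst case. For known log-concave distributions the number is $\Theta(\log\log n+1/\sqrt\beta)$. The upper bounds are deterministic and do not depend on the magnitudes of the costs. The lower bounds hold for randomized algorithms that may submit arbitrary cost vectors.

*Keywords:* robust optimization; discrete optimization; Entropic Value-at-Risk; oracle complexity.

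## 1. Introduction

A robust discrete problem is often solved by repeated use of a solver for its nominal version, and the number of nominal problems then measures the computational price of robustness. Under budgeted uncertainty, Bertsimas and Sim [1] show that $n+1$ nominal problems suffice, where $n$ is the number of variables. Our goal is to determine this price when the objective is the Entropic Value-at-Risk (EVaR) of Nemirovski and Shapiro [2] and Ahmadi-Javid [3].

The closest work is that of Long and Qi [4]. They write EVaR as a minimum over a scalar $\alpha$, restrict $\alpha$ to an interval $[\alpha_{\min},\alpha_{\max}]$, and obtain a $(1+\beta)$-approximation by solving one nominal problem at each break point of a piecewise linear approximation. Their general bound is $1/\beta$ times a factor involving the length of the interval, the slopes of the cost functions and the reciprocals of the means. For normal costs their bound is $O(1+\beta^{-1/2}\log(\alpha_{\max}/\alpha_{\min}))$. Neither is a bound in terms of $n$ and $\beta$ alone.

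The normal case is the mean-standard deviation problem. For this problem Nikolova [5] gives a scheme that also accepts approximate solvers, with a number of calls logarithmic in the data and polynomial in $1/\beta$. For EVaR in Markov decision processes, Hau et al. [6] obtain additive error $\delta$ from a uniform grid whose size is proportional to the range of the return divided by $\delta$. Daskalakis et al. [7] prove lower bounds for approximating convex Pareto curves, in a model where each call combines two fixed objectives. Such bounds do not apply to algorithms that choose all $n$ costs freely.

In this paper, we determine the order of the number of nominal problems in the model of [4], where costs are independent and have nonnegative worst-case means. We show that
$$1+\lceil\log_2\log_2 n\rceil+8\min\left\{1/\beta,\ \sqrt{n/\beta}\right\}$$
nominal problems suffice for every $\beta\in(0,1]$, whatever the ambiguity sets and the probability level. Thus the square-root dependence on $1/\beta$, obtained in [4] for normal costs, needs no smoothness once $\beta\le 1/n$. For a fixed probability level, large $n$ and $\beta\ge2^{-cn}$, we prove that the bound is optimal up to a constant factor among all algorithms that see the feasible set only through the solver. In particular, neither the factor $\sqrt n$ nor the term $\log\log n$ can be removed. We also obtain matching bounds for log-concave costs.

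Several of our tools are borrowed. The geometric bisection goes back to Hassin [8] and Lorenz and Raz [9], and the uniform grid is that of [6]. Combining them gives the bound $O(\log\log n+1/\beta)$. Balancing interval length against change of slope is classical for a single convex function; see Rote [10]. Our lower bounds in $\beta$ use the midpoint argument of Jeroslow [11], in the form of the hiding sets of Kaibel and Weltge [12]. To our knowledge, the bound $\sqrt{n/\beta}$, the log-concave bound and the lower bounds are new.

Section 2 gives the model and the main theorem. Section 3 describes the solution procedure, and Section 4 selects its break points. Section 5 presents the lower bounds. All proofs are in the Appendix.

**Notations:** Boldface letters denote vectors, a prime on a vector denotes its transpose, and a tilde marks a random quantity. We identify $\boldsymbol x\in\{0,1\}^n$ with the set of *items* $i$ for which $x_i=1$.

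## 2. Model

Let $n\ge2$, let $\mathcal X\subseteq\{0,1\}^n$ be nonempty, and let $\epsilon\in(0,1)$ and $L=\ln(1/\epsilon)$. The costs $\tilde c_i$ are independent, and their joint distribution lies in $\mathcal P=\mathcal P_1\times\dots\times\mathcal P_n$. The problem is
$$Z^*=\min_{\boldsymbol x\in\mathcal X}R(\boldsymbol x),\qquad R(\boldsymbol x)=\mathrm{EVaR}_{1-\epsilon}(\tilde{\boldsymbol c}'\boldsymbol x)=\inf_{\alpha>0}\left\{\alpha\ln\sup_{\mathbb P\in\mathcal P}\mathrm E_{\mathbb P}\big[e^{\tilde{\boldsymbol c}'\boldsymbol x/\alpha}\big]+\alpha L\right\}.$$

Define
$$\Lambda_i(t)=\sup_{\mathbb P\in\mathcal P_i}\ln\mathrm E_{\mathbb P}\big[e^{t\tilde c_i}\big],\qquad \varphi_i(s)=\frac sL\Lambda_i\Big(\frac Ls\Big),\qquad F_{\boldsymbol x}(s)=s+\boldsymbol\varphi(s)'\boldsymbol x .$$
Throughout, we assume that $\Lambda_i(t)$ is finite for all $t>0$ and, as in [4], that $\sup_{\mathbb P\in\mathcal P_i}\mathrm E_{\mathbb P}[\tilde c_i]\ge0$. Independence gives the decomposition of [4, Proposition 1],
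$$R(\boldsymbol x)=\inf_{s>0}F_{\boldsymbol x}(s)=\inf_{t>0}\frac{L+\sum_i x_i\Lambda_i(t)}{t}. \tag{1}$$
Each $\varphi_i$ is convex, being a perspective of a convex function. By Jensen's inequality it is also nonnegative and nonincreasing. Hence $R$ is nondecreasing in $\boldsymbol x$, and
$$F_{\boldsymbol x}(s)\ge s,\qquad F_{\boldsymbol x}(s+\delta)\le F_{\boldsymbol x}(s)+\delta\quad(\delta\ge0). \tag{2}$$

A *mean-support set* consists of all distributions on $[\underline c_i,\overline c_i]$ with mean $\mu_i$. By convexity of the exponential, its function $\Lambda_i$ is that of the distribution on $\{\underline c_i,\overline c_i\}$ with mean $\mu_i$. Mean-support sets and two-point distributions therefore give the same problems. We count constants as degenerate two-point, normal, uniform and log-concave distributions.

**Definition 1.** *An algorithm knows $n,\epsilon,\beta$ and the sets $\mathcal P_i$, but it can access $\mathcal X$ only by calls. A call submits any $\boldsymbol w\in\mathbb R^n$ and receives some minimizer of $\boldsymbol w'\boldsymbol x$ over $\mathcal X$. Let $N(n,\beta)$ be the least $Q$ such that a randomized algorithm with at most $Q$ calls returns an $\boldsymbol x\in\mathcal X$ with $R(\boldsymbol x)\le(1+\beta)Z^*$, with probability at least $2/3$, for every instance and every such solver. Let $N_{\rm lc}(n,\beta)$ be the same quantity when each $\mathcal P_i$ consists of one log-concave distribution.*

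**Theorem 1.** *(a) For all $n\ge2$, $\epsilon\in(0,1)$ and $\beta\in(0,1]$, a deterministic algorithm finds a $(1+\beta)$-approximate solution with at most*
$$1+\lceil\log_2\log_2 n\rceil+8\min\left\{1/\beta,\ \sqrt{n/\beta}\right\}$$
*calls.*

*(b) Fix $\epsilon$. There are $c>0$ and $n_0$ such that, for $n\ge n_0$ and $2^{-cn}\le\beta\le1$,*
$$N(n,\beta)=\Theta\left(\log\log n+\min\left\{\frac1\beta,\sqrt{\frac n\beta}\right\}\right),\qquad N_{\rm lc}(n,\beta)=\Theta\left(\log\log n+\frac1{\sqrt\beta}\right).$$
*For $n\ge n_0$ and $0\le\beta<2^{-cn}$, both quantities are $2^{\Theta(n)}$. All constants depend only on $\epsilon$. The lower bound on $N$ holds already for mean-support sets. The lower bound on $N_{\rm lc}$ holds already for normal costs, and also for uniform costs.*

## 3. Solution procedure

In this section we allow an approximate solver. For a known $\rho\ge1$ and any $\boldsymbol w\ge\boldsymbol 0$, it returns a feasible point whose cost is at most $\rho$ times the minimum. Definition 1 has $\rho=1$.

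The first step finds the order of magnitude of $Z^*$.

**Proposition 1.** *With at most $1+\lceil\log_2\log_2n\rceil$ calls, one can find $a\ge0$ and $\hat{\boldsymbol x}\in\mathcal X$ such that $a\le Z^*$ and $R(\hat{\boldsymbol x})\le4\rho a$.*

If $a=0$, then $\hat{\boldsymbol x}$ is optimal, so we assume $a>0$ from here on. The scheme of [4] approximates every cost function on a whole interval. We ask only that each solution have one good break point.

**Definition 2.** *A finite set $S\subset(0,\infty)$ is sufficient if every $\boldsymbol x\in\{0,1\}^n$ with $R(\boldsymbol x)<4a$ satisfies $\min_{s\in S}F_{\boldsymbol x}(s)\le R(\boldsymbol x)+\beta a$.*

**Proposition 2.** *Let $S$ be sufficient, and call the solver with $\boldsymbol\varphi(s)$ for each $s\in S$. The best of the answers and $\hat{\boldsymbol x}$ has EVaR at most $\rho(1+\beta)Z^*$.*

The calls of Proposition 2 can be made in parallel. It remains to find a small sufficient set.

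## 4. Selection of break points

By (2), the uniform grid $\{j\beta a:1\le j\le\lceil4/\beta\rceil\}$ is sufficient. When $n$ is much smaller than $1/\beta$, most points of such a grid can be discarded. At a minimizer of $F_{\boldsymbol x}$, the slopes of the selected functions $\varphi_i$ sum to $-1$. It is therefore enough to follow each slope while it lies in $[-1,0]$, and the total variation of these truncated slopes is at most $n$.

**Algorithm for Thinning the Grid**

**Initialization:** $\delta=\beta a/2$, $J=\lceil8/\beta\rceil$, $h=\lceil\sqrt{J/n}\rceil$.

1. For $j=1,\dots,J$, compute
$$d_i(j)=\frac{\varphi_i(j\delta)-\varphi_i((j+1)\delta)}{\delta},\qquad \Psi(j)=\sum_{i=1}^n\min\{d_i(j),1\}.$$
2. Keep the indices $1$ and $J$. Keep $j\in\{2,\dots,J-1\}$ if $h$ divides $j$ or $\lfloor h\Psi(j)\rfloor<\lfloor h\Psi(j-1)\rfloor$.

**Output:** $S=\{j\delta: j\text{ is kept}\}$.

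**Proposition 3.** *The output $S$ is sufficient. If $n\le1/\beta$, then $|S|\le8\sqrt{n/\beta}$.*

**Remark 1** Apart from the calls, the resulting procedure uses the EVaR of each single item and $O(n/\beta+n\log\log n)$ evaluations of the functions $\varphi_i$. We treat these as exact real computations. With a $\rho$-approximate solver, the number of calls in Theorem 1(a) gives the ratio $\rho(1+\beta)$.

The factor $\sqrt n$ disappears if the slopes cannot change abruptly. When $\Lambda_i$ is twice differentiable, let $K_i(t)=t\Lambda_i'(t)-\Lambda_i(t)$, so that
$$K_i'(t)=t\Lambda_i''(t),\qquad \varphi_i'(s)=-K_i(L/s)/L. \tag{3}$$
In particular, $K_i$ is nonnegative and nondecreasing.

**Proposition 4.** *Let $\kappa\ge1$ and $\beta\in(0,1]$. Suppose that each $\Lambda_i$ is twice differentiable on $(0,\infty)$, and that*
$$t^2\Lambda_i''(t)\le\kappa K_i(t)\quad\text{whenever }K_i(t)\le L. \tag{4}$$
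*Then $\{j^2\beta a/(4\kappa):1\le j\le\lceil4\sqrt{\kappa/\beta}\rceil\}$ is sufficient.*

**Corollary 1.** *For $\beta\in(0,1]$, a $(1+\beta)$-approximation can be found with $1+\lceil\log_2\log_2n\rceil+\lceil4\sqrt{\kappa/\beta}\rceil$ calls, where*

1. *$\kappa=2$ for normal or uniform costs;*
2. *$\kappa=2+\ln(1/p)$ for mean-support sets with $\mu_i-\underline c_i\ge p(\overline c_i-\underline c_i)$ for all $i$, where $0<p\le1$;*
3. *$\kappa=4(1+\ln(1/\epsilon))$ for log-concave costs.*

The first two cases cover the three types of distributional information used in the computational study of [4].

## 5. Lower bounds

We now return to exact solvers. In Propositions 5 and 6, algorithms may be randomized and must succeed with probability at least $2/3$. We let $\tilde\xi$ be a fixed random variable with mean $0$, variance $1$ and an everywhere finite moment generating function.

**Proposition 5.** *There are positive constants $c,\beta_0,n_0$, depending only on $\epsilon$ and $\tilde\xi$, such that the following hold for $n\ge n_0$ and $2^{-cn}\le\beta\le\beta_0$.*

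*(a) A $(1+\beta)$-approximation needs $\Omega(\min\{1/\beta,\sqrt{n/\beta}\})$ calls, even if every cost is a constant or a Bernoulli variable.*

*(b) It needs $\Omega(1/\sqrt\beta)$ calls, even if every cost is a constant or is distributed as a multiple of $\tilde\xi$.*

The proof builds many partial solutions with almost the same risk but with different optimal values of $t$ in (1). Joining two different ones is worse than joining two copies of the same one, and no call can test more than one such matching pair. Bernoulli variables with probabilities $2^{-j}$ make the minima sharp, which produces the factor $\sqrt n$.

The next result shows that the bisection of Proposition 1 cannot be avoided.

**Proposition 6.** *For fixed $\epsilon$ and $\tilde\xi$ and large $n$, a $2$-approximation needs $\Omega(\log\log n)$ calls, even if every cost is a constant or a copy of $\tilde\xi$.*

Finally, for deterministic algorithms we identify the leading constant in the regime where $1/\beta$ dominates. Let $N_{\det}$ be the analogue of $N$ for such algorithms.

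**Proposition 7.** *For every $\epsilon\in(0,1)$, $\beta\in(0,1]$ and $n\ge2/\beta$,*
$$\left(1-\frac1{\lfloor n\beta\rfloor}\right)\frac1\beta-2\ \le\ N_{\det}(n,\beta)\ \le\ \frac1\beta+\frac5{\sqrt\beta}+\log_2\log_2n+4 .$$
*Hence $N_{\det}(n,\beta)=(1+o(1))/\beta$ when $n\beta\to\infty$ and $\beta\log\log n\to0$.*

## Appendix

### Proof of Proposition 1

Let $r_i=\inf_{s>0}\{s+\varphi_i(s)\}$ be the EVaR of item $i$. Then
$$\boldsymbol r'\boldsymbol x/n\le R(\boldsymbol x)\le\boldsymbol r'\boldsymbol x .$$
This is clear for $\boldsymbol x=\boldsymbol 0$. Otherwise, the first inequality follows from the monotonicity of $R$. The second holds because $F_{\boldsymbol x}(\sum_ix_is_i)\le\sum_ix_i(s_i+\varphi_i(s_i))$ for all positive $s_i$.

Call the solver with $\boldsymbol r$, and let $\hat{\boldsymbol x}$ be the answer. Set $b=\boldsymbol r'\hat{\boldsymbol x}/\rho$ and $a=b/n$. Then
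$$a\le Z^*,\qquad R(\hat{\boldsymbol x})\le2\rho b. \tag{5}$$
If $b=0$, we are done. Otherwise, let $s=\sqrt{ab}$ and let $\boldsymbol y$ be the answer to $\boldsymbol\varphi(s)$.

- If $\boldsymbol\varphi(s)'\boldsymbol y\le\rho s$, then $R(\boldsymbol y)\le2\rho s$. Replace $(b,\hat{\boldsymbol x})$ by $(s,\boldsymbol y)$.
- Otherwise, $\boldsymbol\varphi(s)'\boldsymbol x>s$ for all $\boldsymbol x\in\mathcal X$. Then $F_{\boldsymbol x}\ge s$ on $(0,s]$ by the monotonicity of $\boldsymbol\varphi$, and on $[s,\infty)$ by (2). Thus $Z^*\ge s$. Replace $a$ by $s$.

Both cases preserve (5) and replace $b/a$ by its square root. After $\lceil\log_2\log_2n\rceil$ repetitions we have $b\le2a$. □

### Proof of Proposition 2

If $Z^*\ge4a$, then $R(\hat{\boldsymbol x})\le\rho Z^*$. Otherwise, an optimal $\boldsymbol x^*$ satisfies $F_{\boldsymbol x^*}(s)\le Z^*+\beta a\le(1+\beta)Z^*$ for some $s\in S$. The answer $\boldsymbol y$ to $\boldsymbol\varphi(s)$ has $R(\boldsymbol y)\le F_{\boldsymbol y}(s)\le\rho F_{\boldsymbol x^*}(s)$. □

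### Proof of Proposition 3

Write $\bar d_i=\min\{d_i,1\}$. Since $\varphi_i$ is convex and nonincreasing, $d_i$ and $\bar d_i$ are nonnegative and nonincreasing in $j$. Hence $\lfloor h\Psi(j)\rfloor$ is a nonincreasing sequence of integers in $[0,hn]$, and
$$|S|\le2+J/h+hn\le2+2\sqrt{Jn}+n .$$
If $n\le1/\beta$, then $J\le9/\beta$ and $2\le n\le\sqrt{n/\beta}$. This gives $|S|\le8\sqrt{n/\beta}$.

Now let $R(\boldsymbol x)<4a$, and let $j$ minimize $F_{\boldsymbol x}(j\delta)$ over $\{1,\dots,J\}$. Since $J\delta\ge4a$, (2) gives $F_{\boldsymbol x}(j\delta)\le R(\boldsymbol x)+\delta$. If $j$ is kept, we are done. Otherwise, let $p<j<k$ be the nearest kept indices. Then $k-p\le h$, and $\lfloor h\Psi\rfloor$ is constant on $\{p,\dots,k-1\}$, so $\Psi(p)-\Psi(k-1)<1/h$.

For every $m$ we have
$$F_{\boldsymbol x}((m+1)\delta)-F_{\boldsymbol x}(m\delta)=\delta\Big(1-\sum_ix_id_i(m)\Big).$$
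The choice of $j$ thus implies $\sum_ix_id_i(j-1)\ge1$. It follows that $\sum_ix_i\bar d_i(j-1)\ge1$, because either no selected term is truncated or a truncated term equals $1$. Therefore, for $j\le m<k$,
$$1-\sum_ix_id_i(m)\le\sum_ix_i\big(\bar d_i(j-1)-\bar d_i(m)\big)\le\Psi(p)-\Psi(k-1)<\frac1h .$$
Summing over $m$ gives $F_{\boldsymbol x}(k\delta)\le F_{\boldsymbol x}(j\delta)+\delta\le R(\boldsymbol x)+\beta a$. □

### Proof of Proposition 4

Let $\delta=\beta a/(4\kappa)$ and $R(\boldsymbol x)<4a$. If the infimum of $F_{\boldsymbol x}$ is not attained, it is approached as $s\downarrow0$, and (2) gives $F_{\boldsymbol x}(\delta)\le R(\boldsymbol x)+\delta$.

Otherwise, let $s^*<4a$ be a minimizer and $t^*=L/s^*$. By (3), $\sum_ix_iK_i(t^*)=L$. For each selected item, $K_i\le L$ on $(0,t^*]$, so (4) shows that $t^{-\kappa}K_i(t)$ is nonincreasing there. Hence, for $s\ge s^*$,
$$F_{\boldsymbol x}'(s)\le1-(s^*/s)^\kappa\le\kappa(1-s^*/s).$$
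The largest grid point is at least $4a$, so some grid point $s=j^2\delta$ satisfies $(j-1)^2\delta<s^*\le s$. By convexity,
$$F_{\boldsymbol x}(s)-F_{\boldsymbol x}(s^*)\le\kappa\frac{(s-s^*)^2}{s}\le\kappa\delta\frac{(2j-1)^2}{j^2}\le\beta a.\qquad\square$$

### Proof of Corollary 1

We verify (4) and omit the index $i$. The condition is trivial for constants, and it is invariant under translation and positive scaling of the cost. In all three cases $\Lambda$ is the cumulant generating function of one distribution, so $K(t)=\int_0^tu\Lambda''(u)\,du$. Consequently, (4) holds whenever $t^{2-\kappa}\Lambda''(t)$ is nonincreasing.

For a normal distribution, $\Lambda''$ is constant. For the uniform distribution on $[-1,1]$, we have $\Lambda''(t)=t^{-2}-\sinh^{-2}t$. This is nonincreasing by Lazarević's inequality $t^3\cosh t\le\sinh^3t$. The inequality follows by comparing Taylor coefficients, since $3^m-3\ge4m(m-1)(m-2)$ for odd $m\ge3$.

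In the second case, it suffices to consider a Bernoulli variable with mean in $[p,1)$. With $q=\Lambda'$ we have $\Lambda''=q(1-q)$ and $(\ln\Lambda'')'=1-2q$. The last quantity is at most $1$, and it is nonpositive for $t\ge\ln(1/p)$. Thus $t(\ln\Lambda'')'\le\ln(1/p)=\kappa-2$, as required.

In the third case we use [13, Lemma 2]: a centered real log-concave variable $\tilde z$ satisfies $\mathrm E[\tilde z^3]\le2(\mathrm E[\tilde z^2])^{3/2}$. Exponential tilting preserves log-concavity, so $\Lambda'''\le2(\Lambda'')^{3/2}$. With $\sigma=\sqrt{\Lambda''}$, this says $(1/\sigma)'\ge-1$. Writing $v=t\sigma(t)$, we obtain
$$K(t)\ge\int_0^t\frac{u\,du}{(1/\sigma(t)+t-u)^2}=v-\ln(1+v)\ge\frac{v^2}{2(1+v)} .$$
If $K(t)\le L$, then $v-1\le v^2/(1+v)\le2L$. Hence $v^2\le2(1+v)K(t)\le4(1+L)K(t)$. □

### Proof of Proposition 5

We need two lemmas.

**Lemma 1.** *Let $\mathcal Y\subseteq\{0,1\}^n$ be nonempty, and let $\boldsymbol y^1,\dots,\boldsymbol y^M\in\{0,1\}^n$ be distinct. Suppose that $R(\boldsymbol y)>(1+\beta)R(\boldsymbol y^k)$ for all $\boldsymbol y\in\mathcal Y$ and all $k$. Suppose also that the segment joining any two of the points $\boldsymbol y^k$ meets the convex hull of $\mathcal Y$. Then a $(1+\beta)$-approximation needs at least $2M/3-1$ calls, and at least $M-1$ calls if the algorithm is deterministic.*

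*Proof.* Let $\mathcal X=\mathcal Y\cup\{\boldsymbol y^k\}$ with $k$ uniformly random. The only acceptable output is $\boldsymbol y^k$. The solver returns $\boldsymbol y^k$ if $\boldsymbol w'\boldsymbol y^k<\min_{\boldsymbol y\in\mathcal Y}\boldsymbol w'\boldsymbol y$, and otherwise it returns the lexicographically first minimizer in $\mathcal Y$. By the condition on segments, each $\boldsymbol w$ satisfies this strict inequality for at most one $k$.

Fix the random bits of an algorithm with $Q$ calls, and run it on the feasible set $\mathcal Y$. For all but at most $Q$ values of $k$, its run on $\mathcal X$ is identical, and the common output is correct for at most one $k$. The success probability is therefore at most $(Q+1)/M$. □

**Lemma 2.** *Let $\ell=L/2$, $T>0$ and $\theta\in(0,1]$. Let $M\ge2$, $D$ and $J$ be positive integers, and put $h=T/(4M)$. Consider $J$ distributions with nonnegative means and finite functions $\Lambda_j,K_j$. Suppose that for each $\tau\in[T,2T-2h]$ there is $j_0\le J$ such that*

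*(i) $DK_{j_0}(\tau)\ge\ell$, $\ K_J(\tau)\le\ell\theta/6$, and $DK_{j+1}(\tau)\ge K_j(\tau)$ for $j_0\le j<J$;*

*(ii) $K_j(\tau+2h)\ge(1+\theta)K_j(\tau)$ and $\Lambda_j(\tau)\le4K_j(\tau)$ for $j_0\le j\le J$.*

*If $\beta\le\theta/(2000M)$ and $n\ge2DJ+2\lceil\log_2(2000M/\theta)\rceil$, then the hypotheses of Lemma 1 can be met using only these distributions and nonnegative constants.*

*Proof.* We first build one block of items, starting with $D$ independent copies of each distribution. For $k=1,\dots,M$, let $\tau_k=T+(4k-3)h$ and $W_k=(\tau_k-h,\tau_k+3h)$. The intervals $W_k$ are disjoint and lie in $[T,2T]$.

Fix $k$, and give a copy of distribution $j$ the size $K_j(\tau_k)$. Fill the capacity $\ell(1-\theta/6)$ by taking as many copies as fit of $j=j_0,\dots,J$ in turn. By (i), at most $D$ copies of each are needed, and the unused capacity is less than $\ell\theta/6$. Let $\Lambda$ and $K$ be the sums of $\Lambda_j$ and $K_j$ over the chosen items. By (ii),
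$$K(\tau_k)\le\ell(1-\theta/6),\qquad K(\tau_k+2h)\ge\ell(1+\theta)(1-\theta/3)\ge\ell(1+\theta/3),\qquad\Lambda(\tau_k)\le4\ell .$$

Let $g_k(t)=(\Lambda(t)+\ell)/t$, so that $g_k'(t)=(K(t)-\ell)/t^2$. This function decreases on $(0,\tau_k]$ and increases on $[\tau_k+2h,\infty)$. Moreover, $|g_k'|\ge\ell\theta/(24T^2)$ on $[\tau_k-h,\tau_k]$ and on $[\tau_k+2h,\tau_k+3h]$. With $\gamma=\ell\theta/(96MT)$ and $A=5\ell/T$, we get
$$0\le\min g_k\le A,\qquad g_k(t)\ge\min g_k+\gamma\quad(t\notin W_k). \tag{6}$$

Add to the block items with constant costs $2^j\gamma/4$, for $0\le j<\lceil\log_2(2000M/\theta)\rceil$. Since $4A/\gamma=1920M/\theta$, some subset of them has total cost $o_k$ with $A\le o_k+\min g_k<A+\gamma/4$. Let $\boldsymbol z^k$ consist of this subset and the random items chosen for $k$.

The instance consists of two independent copies of the block. Any remaining coordinates have cost $0$ and are set to $0$. By (1),
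$$R(\boldsymbol z^k,\boldsymbol z^m)=o_k+o_m+\inf_{t>0}\{g_k(t)+g_m(t)\}.$$
For $k=m$ this is less than $2A+\gamma/2$. For $k\ne m$ it is at least $2A+\gamma$, by (6) and the disjointness of $W_k$ and $W_m$. In particular, the $\boldsymbol z^k$ are distinct. The ratio of the two bounds is
$$1+\frac{1}{1920M/\theta+1}\ge1+\beta .$$
Take $\boldsymbol y^k=(\boldsymbol z^k,\boldsymbol z^k)$ and $\mathcal Y=\{(\boldsymbol z^k,\boldsymbol z^m):k\ne m\}$. The midpoint of $\boldsymbol y^k$ and $\boldsymbol y^m$ is also the midpoint of $(\boldsymbol z^k,\boldsymbol z^m)$ and $(\boldsymbol z^m,\boldsymbol z^k)$. □

*Part (a).* Let $T$ be an integer with $6\le T\le1/(8000\beta)$, and put
$$M=\big\lfloor\sqrt{T/(8000\beta)}\big\rfloor,\qquad\theta=h=T/(4M).$$
Then $T\le M\le1/\beta$, $h\le1/4$ and $\beta\le\theta/(2000M)$.

Let distribution $j$ be Bernoulli with mean $2^{-j}$. Suppose that $t\ge6$ and $v=2^{-j}e^t\le1/2$. Then $0\le\Lambda_j(t)\le v$, and $q=\Lambda_j'(t)=v/(1-2^{-j}+v)$ lies in $[2v/3,v]$. Hence
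$$tv/2\le K_j(t)\le tv,\qquad K_j'(t)=tq(1-q)\ge K_j(t)/2. \tag{7}$$

Let $D=\lceil4\max\{1,\ell\}\rceil$, and let $J$ be the least integer with $2Te^{2T}2^{-J}\le\min\{1,\ell\theta/6\}$. Given $\tau$, let $j_0$ be the least integer with $\tau e^\tau2^{-j_0}\le1$, so that $1\le j_0\le J$. For $j\ge j_0$ and $t\in[\tau,\tau+2h]$ we have $v\le e^{1/2}/6<1/2$, so (7) applies. It gives
$$K_{j_0}(\tau)\ge1/4,\qquad K_{j+1}(\tau)\ge K_j(\tau)/4,\qquad K_J(\tau)\le\ell\theta/6,$$
which imply (i). It also gives $K_j(\tau+2h)\ge e^hK_j(\tau)$ and $\Lambda_j(\tau)\le K_j(\tau)$, which imply (ii).

Lemma 2 then requires at most $C(T+\log_2(1/\beta))$ items, where $C$ depends only on $\epsilon$. Suppose that $n\ge12C$ and $2^{-n/(2C)}\le\beta\le1/48000$. We may take $T=\lfloor\min\{n/(2C),1/(8000\beta)\}\rfloor$. By Lemma 1, the number of calls is at least
$$2M/3-1\ge M/2=\Omega\big(\min\{\sqrt{n/\beta},1/\beta\}\big).$$

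*Part (b).* Let $\Lambda$ and $K$ belong to $\tilde\xi$. Choose $t_0>0$ such that $1/2\le\Lambda''\le2$ on $[0,t_0]$. On this interval,
$$t^2/4\le\Lambda(t)\le t^2,\qquad t^2/4\le K(t)\le t^2,\qquad tK'(t)\ge K(t)/2. \tag{8}$$
Put $T=t_0/2$, $M=\lfloor(20000\beta)^{-1/2}\rfloor$ and $\theta=1/(10M)$. Then $\beta\le\theta/(2000M)$, and $M\ge6$ if $\beta_0$ is small.

Let distribution $j$ be that of $2^{1-j}\tilde\xi$, so that $K_j(t)=K(2^{1-j}t)$. By (8), condition (i) holds with $j_0=1$, $D=\lceil\max\{16,4\ell/T^2\}\rceil$ and some $J=O(\log M)$. Also by (8), we have $\Lambda_j(\tau)\le4K_j(\tau)$ and
$$\frac{K_j(\tau+2h)}{K_j(\tau)}\ge\Big(1+\frac{2h}\tau\Big)^{1/2}\ge\Big(1+\frac1{4M}\Big)^{1/2}\ge1+\theta .$$
Thus (ii) holds. Lemma 2 requires $O(\log(1/\beta))$ items, which is at most $n$ if $c$ is small. Lemma 1 gives the lower bound $M/2=\Omega(1/\sqrt\beta)$. □

### Proof of Proposition 6

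We hide the magnitude of $Z^*$ at the end of a random sequence of nested intervals. We then show that a call reveals, on average, at most two new intervals.

*Sums of copies of $\tilde\xi$.* Let $\lambda(b)=\inf_{t>0}(b\Lambda(t)+L)/t$ be the EVaR of a sum of $b$ independent copies. With $t_0$ as in (8), $c_1=\min\{1/4,L\}$ and $c_2=1+L$, we have
$$c_1\sqrt b\le\lambda(b)\le c_2\sqrt b\qquad(b\ge t_0^{-2}). \tag{9}$$
For the upper bound, take $t=b^{-1/2}$. For the lower bound, note that $L/t\ge L\sqrt b$ when $t\le b^{-1/2}$. When $t\ge b^{-1/2}$, we have $b\Lambda(t)/t\ge\sqrt b/4$, since $\Lambda(t)/t$ is nondecreasing.

*The instance.* Fix an integer $B\ge\max\{4,1/t_0\}$ with $c_1B>2(1+c_2)$. Let $H$ be the largest integer with $2\cdot8^HB^{4\cdot6^H}\le n$, so that $H=\Theta(\log\log n)$. Put $n_d=8^dB^{4\cdot6^H}$ for $0\le d\le H$. There are $n_H$ *unit items* of constant cost $1$ and $n_H$ *risky items* distributed as $\tilde\xi$. All other items cost $0$.

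Let $I_0=[6^H,2\cdot6^H]$. For $d=1,\dots,H$, divide $I_{d-1}$ into six equal parts, and let $I_d$ be the second or the fifth according to an independent fair coin. Write $I_d=[l_d,u_d]$. The endpoints are integers, with $l_d\ge l_{d-1}+1$ and $u_d\le u_{d-1}-1$.

At each depth $d\ge1$, consider the two pairs
$$(m_1,m_2)=(B^{l_d},B^{2u_d})\qquad\text{and}\qquad(m_1,m_2)=(B^{u_d},B^{2l_d}).$$
For each pair, draw a *pool* of unit items and a pool of risky items, including items independently with probabilities $2m_1/n_d$ and $2m_2/n_d$ respectively. We call $m_1$ and $m_2$ the *demands* of these pools. Every union of $m_1$ items of the first pool and $m_2$ items of the second is a *generator of depth $d$*. The set of all items is the only generator of depth $0$. Let $\mathcal X$ consist of all supersets of generators.

By (9), a generator of depth $d$ has EVaR at least $c_1B^{u_d}$. If $d\ge1$, its EVaR is at most $(1+c_2)B^{u_d}$. Hence, if generators of depth $H$ exist, every generator contained in a $2$-approximate solution has depth $H$.

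Given $\boldsymbol w$, the solver selects a generator of least weight under the positive part $\boldsymbol w^+$. Ties are broken by smaller depth and then lexicographically. It returns this generator together with all items of negative weight, which is a minimizer over $\mathcal X$. We may therefore assume that all calls have $\boldsymbol w\ge\boldsymbol 0$.

*One call.* Fix $\boldsymbol w$, and order the items of each kind by weight, breaking ties by index. Let $\omega_d$ and $\nu_d$ be the $n_d$-th smallest weights among unit and risky items respectively. A pool of depth $d$ and demand $m$ is *typical* for $\boldsymbol w$ if it contains at least $m$ of the $n_d$ lightest items of its kind and at most $m/2$ of the $n_{d-1}$ lightest. These two counts are binomial with means $2m$ and $m/4$. By Chebyshev's inequality, the pool is atypical with probability at most $2/m+4/m\le6\cdot4^{-6^H}$.

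In a typical pool of unit items, some $m$ items weigh at most $m\omega_d$ in total, and any $m$ items weigh at least $m\omega_{d-1}/2$. The same holds for risky items with $\nu$ in place of $\omega$.

Say that depth $d$ *blocks* $\boldsymbol w$ if
$$B^{2u_d}\nu_d\le B^{l_d}\omega_d\qquad\text{or}\qquad B^{u_d}\omega_d\le B^{2l_d}\nu_d .$$
Suppose that this holds and that all pools of depth at least $d$ are typical. Then some generator of depth $d$ weighs at most $2(B^{l_d}\omega_d+B^{2l_d}\nu_d)$. Every deeper generator weighs at least $(B^{l_d+1}\omega_d+B^{2l_d+2}\nu_d)/2$, which is no smaller because $B\ge4$. The solver thus selects a generator of depth at most $d$.

If depth $d$ does not block $\boldsymbol w$, then $\omega_d,\nu_d>0$ and
$$\log_B(\omega_d/\nu_d)\in(2l_d-u_d,\ 2u_d-l_d).$$
For the two choices of $I_d$, these intervals are the open left and right halves of $I_{d-1}$. They are disjoint, and $\omega_d,\nu_d$ depend only on $\boldsymbol w$ and $d$. Given all coins and pools of smaller depth, depth $d$ therefore blocks $\boldsymbol w$ with probability at least $1/2$.

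*A sequence of calls.* Fix the random bits of an algorithm with $Q$ calls, where $Q+1\le H/4$. Append one more call with $\boldsymbol w=\boldsymbol 1-\boldsymbol x$, where $\boldsymbol x$ is the output.

We define a simulated run, starting from $d_0=0$. At call $k$, let $d_k$ be the least depth greater than $d_{k-1}$ that blocks the submitted vector, or $H$ if there is none. Answer as the solver would, but use only generators of depth at most $d_k$. The algorithm may be defined arbitrarily on inconsistent answers.

Each $d_k$ is a stopping time when coins and pools are revealed in order of depth. The vector submitted at call $k$ is determined by what has been revealed up to depth $d_{k-1}$. Conditionally on this information, the estimates for one call thus apply to all greater depths. This has two consequences.

First, $\mathrm{Prob}(d_k-d_{k-1}>j)\le2^{-j}$ for every integer $j\ge0$. Hence $\mathrm E[d_{Q+1}]\le2(Q+1)\le H/2$, and $\mathrm{Prob}(d_{Q+1}=H)\le1/2$.

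Second, let $\mathcal E$ be the event that, at some call $k$, a pool of depth greater than $d_{k-1}$ is atypical. There are $4H$ pools, so
$$\mathrm{Prob}(\mathcal E)\le(Q+1)\cdot4H\cdot6\cdot4^{-6^H}<1/100 .$$

Outside $\mathcal E$, the simulated and true runs coincide, by induction on $k$. Generators of depth $H$ also exist, since all pools are typical for the first call. If the output is then a $2$-approximation, the appended call selects a generator of weight zero. That generator is contained in the output, so it has depth $H$, and $d_{Q+1}=H$.

The success probability over the random instance is thus at most $1/2+1/100<2/3$. Averaging over the random bits shows that a successful algorithm needs more than $H/4-1$ calls. □

### Proof of Proposition 7

For the upper bound, apply Propositions 1 and 2 with the uniform grid and accuracy $\sqrt\beta$. This gives a solution of value $U\in[Z^*,(1+\sqrt\beta)Z^*]$ with at most $1+\lceil\log_2\log_2n\rceil+\lceil4/\sqrt\beta\rceil$ calls. If $U=0$, we are done. Otherwise, let $\delta=\beta U/(1+\sqrt\beta)\le\beta Z^*$, and call the solver with $\boldsymbol\varphi(j\delta)$ for $1\le j\le\lceil(1+\sqrt\beta)/\beta\rceil$. For an optimal $\boldsymbol x^*$, continuity and (2) show that the infimum of $F_{\boldsymbol x^*}$ over $(0,U]$ is $Z^*$. By (2) again, one answer has EVaR at most $Z^*+\delta$. Adding up the calls gives the stated bound.

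For the lower bound, let $r=\lfloor n\beta\rfloor\ge2$, and let $M$ be the largest integer smaller than $(1-1/r)/\beta$. We may assume $M\ge2$. Take $r$ blocks of $M$ items, which is possible since $rM\le n$. Item $k$ of each block costs $(M-k)/r$, plus an additional $kG$ with probability $e^{-GL}$, where $G\ge1$. Its function $\varphi$ is
$$\frac{M-k}r+\frac sL\ln\Big(1-e^{-GL}+e^{GL(k/s-1)}\Big).$$
The second term is at least $\max\{0,G(k-s)\}$, and for $s>k$ it tends to $0$ as $G\to\infty$. Hence the EVaR of the solution that takes item $k_j$ from block $j$ tends to
$$M+\max_jk_j-\frac1r\sum_{j=1}^rk_j .$$

Let $\boldsymbol y^k$ take item $k$ from every block. Its EVaR tends to $M$. Let $\mathcal Y$ consist of the solutions that, for some $k<m$, take item $m$ from one block and item $k$ from all others. Their limits are at least $M+1-1/r>(1+\beta)M$. Averaging over the exceptional block shows that $\boldsymbol y^m/r+(1-1/r)\boldsymbol y^k$ lies in the convex hull of $\mathcal Y$. For large $G$, Lemma 1 gives $N_{\det}(n,\beta)\ge M-1\ge(1-1/r)/\beta-2$. □

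### Proof of Theorem 1

Part (a) follows from Propositions 1 and 2. We use the thinned grid of Proposition 3 if $n\le1/\beta$. Otherwise we use the uniform grid, which has at most $5/\beta$ points.

In part (b), the upper bounds for $\beta\ge2^{-cn}$ follow from part (a) and Corollary 1. For the lower bound on $N$, combine Proposition 5(a) with Proposition 6, taking $\tilde\xi$ uniform on $\{-1,1\}$. Both constructions use only two-point distributions, so they apply to mean-support sets. For $N_{\rm lc}$, combine Propositions 5(b) and 6, taking $\tilde\xi$ standard normal or uniform on $[-\sqrt3,\sqrt3]$. In each case, the larger of the two lower bounds is at least half their sum. If $\beta>\beta_0$, the term depending on $\beta$ is bounded, and Proposition 6 alone suffices.

Finally, let $\beta<2^{-cn}$. The lower bounds at accuracy $2^{-cn}$ still apply and give $2^{\Omega(n)}$. Conversely, the call $\boldsymbol w=\boldsymbol 1-2\boldsymbol y$ returns $\boldsymbol y$ exactly when $\boldsymbol y\in\mathcal X$. Hence $2^n$ calls determine $\mathcal X$. □
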